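\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Asymptotic Reference Distribution of the\\
Discrete Fourier Transform Test for All Sequence Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The discrete Fourier transform test of NIST SP800-22 counts the Fourier coefficients of an $n$-bit sequence whose modulus is below a threshold.
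Iwasaki obtained the variance of this count by assuming that the power spectrum is uniform on the simplex given by Parseval's theorem.
We determine the distribution of the count for independent fair bits without that assumption, as $n\to\infty$ through all integers.
For a fixed normalized threshold, we give an explicit formula for every point probability with error $O(n^{-3/2+\eps})$.
We also obtain Iwasaki's asymptotic variance and the optimal Berry--Esseen rate $n^{-1/2}$.
We then prove that the simplex model gives the law of any histogram of the power spectrum with total variation error $O(n^{-1/2+\eps})$, provided that each bin has probability at least $n^{-c}$ under the exponential law, where $c=c(\eps)>0$ is small.
The exponent $1/2$ cannot be improved.
\end{abstract}

\section{Introduction}
A randomness test can be trusted only as far as the null distribution of its statistic is known.
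For the discrete Fourier transform test (DFTT) of NIST SP800-22 \cite{NIST}, this distribution has been in question since the test was introduced.

Under the null hypothesis, which we assume throughout, $x_0,\dots,x_{n-1}$ are independent and uniform on $\{-1,1\}$.
Put $m=\lfloor n/2\rfloor$ and $e(t)=\exp(2\pi\ii t)$.
The DFTT proceeds as follows.
\begin{enumerate}
\item Compute $Z_j=n^{-1/2}\sum_{k=0}^{n-1}x_k\,e(jk/n)$ for $j\in J:=\{0,1,\dots,m-1\}$.
\item Compute $N_1=N(\log 20)$, where $N(\tau):=\#\{j\in J:|Z_j|^2<\tau\}$.
\item Standardize $N_1$ and read a two-sided p-value from the normal distribution.
\end{enumerate}
The first version of the test used the binomial variance in step 3.
Kim et al.\ \cite{KUH} and Hamano \cite{Hamano} found that it is about twice too large, and later corrections such as \cite{Pareschi} were fitted to simulations.
Iwasaki \cite{Iwasaki} assumed that $(|Z_j|^2)_{j\in J}$ is uniformly distributed on a simplex.
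From this he obtained the variance $(0.95)(0.05)n/a$ with $a\approx3.7903$, which agrees very well with experiment.
Okada and Fukushima \cite{OF} examined one of his heuristic steps.
However, the following questions remained.
\begin{itemize}
\item A test needs a distribution, and a second-level test, which examines many p-values together, also needs to know its accuracy. What is $\PP\{N_1=l\}$?
\item The spectrum takes at most $2^n$ values, so it is not uniform on a simplex. In what sense is Iwasaki's assumption true?
\end{itemize}
In this paper, we answer both questions asymptotically.
We impose no arithmetic condition on $n$, so primes, powers of two and powers of ten are all covered.

The closest earlier work is in time series analysis.
Freedman and Lane \cite{FL} proved the law of large numbers for the empirical distribution of Fourier coefficients.
Fa\"y and Soulier \cite{FS} proved central limit theorems for nonlinear functionals of the periodogram.
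For discontinuous functionals, their Edgeworth method needs a smoothness condition on the input that excludes lattice distributions (see also \cite{Fay}).
For random signs, Cook and Nguyen \cite{CN} proved a local limit theorem at polynomially small scales for a fixed number of frequencies satisfying Diophantine conditions.

A fixed number is too few for our purpose.
Changing one bit moves about $\sqrt n$ coefficients across the threshold, so even the parity of $N_1$ depends on the joint fine behavior of that many coefficients.
Our main tool is a smoothness estimate for as many as $n^{1-\eps}$ coefficients whose frequencies have sufficiently large order.
We derive it from the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS}.

Section 2 states the results.
Section 3 estimates the characteristic function of the counts, and Section 4 derives the results from these estimates.
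Section 5 concludes.
The smoothness estimate is proved in the Appendix.

\section{The reference distribution and the simplex model}
For $\tau>0$, put $q=e^{-\tau}$ and
\begin{align*}
\sigma^2&=q(1-q)-\tau^2q^2,\\
\beta&=\operatorname{erf}\big(\sqrt{\tau/2}\big)-(1-q)+\tfrac14\tau(\tau-2)q,\\
\kappa&=(2q-1)\big\{q(1-q)-3\tau^2q^2\big\}+\tau^3q^3(2-3\tau).
\end{align*}
For an integer $l$, put $y=(l-m(1-q))/(\sigma\sqrt m)$ and
\begin{align}
p_n(l)=\frac{e^{-y^2/2}}{\sigma\sqrt{2\pi m}}
\left\{1+\frac1{\sqrt m}\left(\frac{\beta}{\sigma}\,y+\frac{\kappa}{6\sigma^3}(y^3-3y)\right)\right\}.\label{pn}
\end{align}

\begin{thm}\label{main}
Fix $\tau>0$ and $\eps>0$. As $n\to\infty$ through all integers, the following hold.
\begin{enumerate}
\item[(i)] $\displaystyle\sup_l\big|\PP\{N(\tau)=l\}-p_n(l)\big|=O(n^{-3/2+\eps})$ and
$\displaystyle\sum_l\big|\PP\{N(\tau)=l\}-p_n(l)\big|=O(n^{-1+\eps})$.
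\item[(ii)] $\E[N(\tau)]=m(1-q)+\beta+O(n^{-1/2+\eps})$, and the variance is $V[N(\tau)]=m\sigma^2+O(n^{\eps})$.
\item[(iii)] There is $c=c(\eps)>0$ such that, uniformly for $0\le y\le n^c$,
\[
\PP\big\{|N(\tau)-m(1-q)|\ge y\sigma\sqrt m\big\}=\operatorname{erfc}(y/\sqrt2)\,\big(1+O(n^{-1/2+\eps})\big).
\]
\end{enumerate}
\end{thm}

By (i), the Kolmogorov distance between the standardized count and the normal law is $O(n^{-1/2})$.
This order is exact, because the count has atoms of that size.
For the DFTT, $\tau=\log20$ and
\[
\sigma^2\approx0.025064,\qquad \beta\approx0.0038,\qquad\kappa\approx-0.00565 .
\]
Thus (ii) proves that Iwasaki's constant $a=2(0.95)(0.05)/\sigma^2\approx3.7903$ is correct.

Next, we consider the assumption itself.
Let $(Y_j)_{j\in J}$ be uniform on the simplex $\{Y_j\ge0,\ \sum_jY_j=m\}$.
For even $n$, this is Assumption 3.1 of \cite{Iwasaki} in our normalization.
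We call thresholds $0=\tau_0<\tau_1<\dots<\tau_b<\tau_{b+1}=\infty$ \emph{$c$-admissible} if
\[
e^{-\tau_i}-e^{-\tau_{i+1}}\ge n^{-c}\qquad(0\le i\le b).
\]
They may depend on $n$.
Admissibility implies $b\le n^c$, $\tau_b\le c\log n$ and $\tau_{i+1}-\tau_i\ge n^{-c}$.
Let $\bN=(N(\tau_1),\dots,N(\tau_b))$, and let $\bN^{\rm s}$ be the same vector with $Y_j$ in place of $|Z_j|^2$.

\begin{thm}\label{hist}
For every $\eps>0$ there is $c>0$ such that, for all large $n$ and all $c$-admissible thresholds,
\[
d_{\rm TV}(\bN,\bN^{\rm s})\le n^{-1/2+\eps}.
\]
For $b=1$ and $\tau_1=\log 20$, this distance is at least $n^{-1/2-\eps}$ for all large $n$.
\end{thm}

Hence the simplex model gives the asymptotically correct rejection probability for every test that is a function of such a histogram, however irregular the function is.

\section{Quantitative analysis of the characteristic function}
We always take $n$ large in terms of the fixed parameters.
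The letter $C$ denotes a constant that may change from line to line, and it is absolute except in Section \ref{sec-diff}.
The \emph{order} of a frequency $j$ is $n/\gcd(j,n)$.
We use the Fourier convention $g(z)=\int_{\mathbb C}\hat g(\xi)e^{2\ii\re(\bar\xi z)}d\xi$, so that $|\hat g|\le\|g\|_{L^1}$.
The variables $G$ and $G_j$ are independent standard complex Gaussians, independent of the bits, with $\E e^{2\ii\re(\bar\xi G)}=e^{-|\xi|^2}$.
For $j=0$, we take $G_0$ and the Fourier variable to be real, with the same formula.

\subsection{Joint smoothness of many Fourier coefficients}
For $S\subset J$, $\xi\in\mathbb C^S$ and $B\subset\Z/n\Z$, put
\[
f_\xi(k)=\frac2{\sqrt n}\re\sum_{j\in S}\bar\xi_j\,e(jk/n),\qquad
W_B(\xi)=\exp\Big(-\frac14\sum_{k\notin B}\dist(f_\xi(k),\pi\Z)^2\Big).
\]
Let $Z_j^B$ be $Z_j$ with the terms $k\in B$ omitted.
For integrable $g_j$ and $\delta_j>0$,
\begin{align}
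\E\prod_{j\in S}g_j(Z^B_j+\delta_jG_j)=\int\prod_{k\notin B}\cos f_\xi(k)\ \prod_{j\in S}\hat g_j(\xi_j)e^{-\delta_j^2|\xi_j|^2}\,d\xi.\label{fourier}
\end{align}
Because $|\cos t|\le\exp(-\frac12\dist(t,\pi\Z)^2)$, the product of cosines is at most $W_B(\xi)$ in modulus.

\begin{prop}\label{smooth}
Fix $0<\eps\le1/20$. Let $S\subset J\setminus\{0\}$ have $r\ge1$ elements.
\begin{enumerate}
\item[(a)] Suppose that $r\le n^{1-\eps}$, that all $j\in S$ have order at least $rn^\eps$, that $|B|\le n^{\eps/10}$, and that $\delta\ge\exp(-n^{\eps/10})$. Then
\[\int W_B(\xi)e^{-\delta^2|\xi|^2}d\xi\le C^r.\]
\item[(b)] Suppose that $n^\eps\le R\le n^{1/20}$ and $r\le R$, that all $j\in S$ have order greater than $R^3$, that $|B|\le n/R^9$, and that $\delta\ge e^{-R}$. Then
\[W_B(\xi)e^{-\delta^2|\xi|^2}\le e^{-|\xi|^2/8}+\mathcal E(\xi),\qquad\text{where }\mathcal E\ge0\text{ and }\int\mathcal E\le e^{-n/R^9}.\]
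\end{enumerate}
\end{prop}

The proof is in the Appendix.
In both cases $(Z_j^B+\delta G_j)_{j\in S}$ has density at most $C^r$.
Taking $r=1$ and discarding the event $|G_j|>\delta^{-1/2}$, we obtain, for any disc of radius at most $\sqrt{\log n}$,
\begin{align}
\PP\{\text{exactly one of $Z_j^B$ and $Z_j^B+\delta G_j$ is in the disc}\}\le C\sqrt{\delta\log n}.\label{noise}
\end{align}

\subsection{Analysis using cumulants}\label{sec-cum}
Fix $\eps>0$ smaller than a suitable absolute constant, and put $R=2\lceil n^{3\eps}\rceil$.
Let $E$ be the set of $j\in J$ of order at most $R^3$. Then $|E|\le R^6$.
Put
\[
Z_j'=Z_j+\delta_jG_j,\qquad \delta_j=\begin{cases}e^{-R}&(j\notin E)\\R^7n^{-1/2}&(j\in E).\end{cases}
\]
For a radial function $h$, define
\[
\nu_l(h)=\int|\xi|^{2l}e^{-|\xi|^2}\hat h(\xi)\,d\xi=\Big(-\frac{d}{ds}\Big)^l\E h(\sqrt s\,G)\Big|_{s=1}.
\]
In particular, $\nu_0(h)=\E h(G)$ and $\nu_1(h)=-\operatorname{Cov}(h(G),|G|^2)$.

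\begin{prop}\label{cum}
Let $h:\mathbb C\to[-1,1]$ be measurable, radial and supported in $|z|^2\le\log n$.
Let $X$ be the sum of $h(Z_j')$ over $J$ or over $J\setminus E$.
Its cumulants satisfy
\begin{gather}
|\kappa_d|\le n\,(d\log n)^{Cd}\qquad(1\le d\le R),\label{cumbound}\\
\kappa_1=m\nu_0(h)+O(n^{C\eps}),\qquad
\kappa_2=m\big\{V[h(G)]-\nu_1(h)^2\big\}+O(n^{C\eps}).\label{cum12}
\end{gather}
If $h$ is the indicator of $|z|^2<\tau$ for a fixed $\tau$ and the sum is over $J$, then
\begin{align}
\kappa_1=m(1-q)+\beta+O(n^{-1+C\eps}),\quad \kappa_2=m\sigma^2+O(n^{C\eps}),\quad\kappa_3=m\kappa+O(n^{C\eps}).\label{cum123}
\end{align}
\end{prop}

\begin{proof}
\emph{Step 1: mixed moments.}
Consider the expectation of a product of at most $d\le R$ factors $h(Z_j')$, and let $S$ be the set of indices that occur.
We apply (\ref{fourier}) with $B=\emptyset$.
Each $g_j$ is a power of $h$, so $|\hat g_j|\le C\log n$.
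Split $\xi=(\xi_E,\xi')$ according to whether $j\in E$.
We discard three regions in turn.
\begin{itemize}
\item The region $|\xi_E|^2>n/R^{10}$. The Gaussian factors in (\ref{fourier}) have integral at most $e^{-R^4/2}(Ce^{2R})^R$ there.
\item The rest of the region $|\xi'|^2>100n/R^{10}$. We have $\sum_kf_{\xi_E}(k)^2\le4|\xi_E|^2$ and $\dist(s+t,\pi\Z)^2\ge\frac12\dist(s,\pi\Z)^2-t^2$. So the product of cosines is at most $e^{2n/R^{10}}W_\emptyset(\xi')$ in modulus. By Proposition \ref{smooth}(b), this region contributes at most $e^{-n/R^{10}}$.
\item The rest of the region $|\xi|>R$. Here $|f_\xi(k)|\le2\sqrt{R/n}\,|\xi|<1$ for all $k$, so the product of cosines is at most $e^{-|\xi|^2}$.
\end{itemize}
Thus we may restrict to $|\xi|\le R$ with error $O(e^{-R^2/4})$.

Define polynomials $U_a$ by
\[
\exp\sum_k\Big\{\frac{\log\cos(\sqrt t f_\xi(k))}{t}+\frac{f_\xi(k)^2}2\Big\}
=\exp\sum_k\Big\{-\frac{tf_\xi(k)^4}{12}-\frac{t^2f_\xi(k)^6}{45}-\cdots\Big\}
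=\sum_{a\ge0}U_a(\xi)t^a .
\]
We have $\sum_kf_\xi(k)^{2p}\le4|\xi|^2(4d|\xi|^2/n)^{p-1}$.
So the exponent has modulus at most $1$ when $|t|\le n/\{C(1+d|\xi|^2)^2\}$, and Cauchy's estimate gives $|U_a(\xi)|\le\{C(1+d|\xi|^2)^2/n\}^a$.
We put $t=1$, keep the terms $a\le d$, and extend their integrals to all $\xi$.
The moment then equals $\sum_{a\le d}M_a+O((d\log n)^{Cd}n^{-d-1})$, where
\begin{align}
M_a=\int U_a(\xi)\,e^{-\frac12\sum_kf_\xi(k)^2}\prod_{j\in S}\hat g_j(\xi_j)e^{-\delta_j^2|\xi_j|^2}d\xi,\qquad |M_a|\le(d\log n)^{Cd}n^{-a}.\label{Ma}
\end{align}
Apart from $U_a$, the integrand is a product of even functions of the individual $\xi_j$.

We insert these expansions into the formula expressing a joint cumulant through moments.
The joint cumulant of $h(Z'_{j_1}),\dots,h(Z'_{j_d})$ becomes
\begin{align}
\sum_{a\le d}c_a+O\big((d\log n)^{Cd}n^{-d-1}\big),\qquad|c_a|\le(d\log n)^{Cd}n^{-a},\label{ca}
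\end{align}
where $\sum c_at^a$ is the cumulant formed from the formal moments $\sum M_at^a$.

\emph{Step 2: counting.}
Let $S=\{j_1,\dots,j_d\}$.
The polynomial $\sum_kf_\xi(k)^{2p}$ is $n^{1-p}$ times a sum of monomials, one for each \emph{relation}
\[\pm i_1\pm\dots\pm i_{2p}\equiv0\pmod n,\qquad i_1,\dots,i_{2p}\in S.\]
We say that this relation has $2p$ legs and weight $p-1$.
Give each relation with $p\ge2$ its own formal variable.
Then $c_a$ is a sum over multisets of relations of total weight $a$.
For such a multiset, join each leg to its frequency. This gives a bipartite multigraph on the relations and $S$.

If this graph is disconnected, the multiset contributes zero.
Indeed, after all other formal variables are set to zero, the formal moments factor over a nontrivial partition of $S$, and so the cumulant vanishes.
If some frequency has odd degree, the contribution is zero by evenness.

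In the remaining case, with $a\ge1$, the graph has an Euler circuit.
Pair the two legs used at each passage of the circuit through a frequency.
If there are $v$ relations, we obtain a connected multigraph with $v$ vertices and $a+v$ edges, and each edge is labeled by a frequency.
There are at most $(Cd)^{Cd}$ choices for this multigraph and the signs of its legs.
Choose a spanning tree and label the $a+1$ edges outside it.
The relations then determine the other labels, as we see by removing leaves one at a time.
Hence $c_a\ne0$ for at most $(Cd)^{Cd}n^{a+1}$ tuples $(j_1,\dots,j_d)$.
This also holds for $a=0$, where $|S|=1$ is necessary.
Summing (\ref{ca}) proves (\ref{cumbound}).

\emph{Step 3: the first three cumulants.}
Let $d\le3$ and $s=|S|$.
Step 2 shows that $c_a=0$ for $a<s-1$, because one relation with four legs cannot contain three frequencies with even degrees.
Only $O(R^6n^{s-1})$ sets $S$ meet $E$ or satisfy a nontrivial relation with at most six legs.
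Up to $O(n^{C\eps})$, it therefore suffices to evaluate $c_{s-1}$ on the other sets.
For these, with $t_j=|\xi_j|^2$,
\[
U_1=-\frac1{2n}\sum_jt_j^2-\frac2n\sum_{j<j'}t_jt_{j'},
\]
and the coefficient of $t_jt_{j'}t_{j''}$ in $-\frac1{45}\sum_kf_\xi(k)^6$ is $-16/n^2$.
So the leading covariance of two distinct terms is $-2\nu_1^2/n$.
The leading joint cumulant of three distinct terms is $(12\nu_1^2\nu_2-16\nu_1^3)/n^2$.
This proves (\ref{cum12}).

For the indicator, $\nu_0=1-q$, $\nu_1=\tau q$ and $\nu_2=\tau(2-\tau)q$.
Because $h^2=h$, the leading joint cumulant for the indices $(j,j,j')$ is $2q-1$ times the covariance.
Thus $\kappa_3/m$ has leading term
\[(2q-1)\{q(1-q)-3\nu_1^2\}+3\nu_1^2\nu_2-4\nu_1^3=\kappa .\]
Finally, $\E h(Z_j')=1-q-\nu_2/(2n)+O(n^{-2+\eps})$ for $j\notin E$.
Up to $O(R^{14}/n)$, this expectation is $1-q$ for $j\in E\setminus\{0\}$ and $\operatorname{erf}(\sqrt{\tau/2})$ for $j=0$.
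Summing gives (\ref{cum123}).
\end{proof}

We pass to the characteristic function as in the method of cumulants \cite{SS}.
Put $P(z)=\sum_{d=1}^R\kappa_dz^d/d!$.
By (\ref{cumbound}), for $|z|\le n^{-1/2+2\eps}$,
\begin{align}
\sum_{3\le d\le R}|\kappa_dz^d|\le n^{-1/2+C\eps},\qquad\sum_{4\le d\le R}|\kappa_dz^d|\le n^{-1+C\eps}.\label{tailcum}
\end{align}
In particular, $|P(z)-\kappa_1z|\le n|z|^2+1$ there.
The Taylor coefficients of $e^{P(z)-\kappa_1z}$ of degree $d\le R$ are $\E(X-\E X)^d/d!$.
Cauchy's estimate on $|z|=\sqrt{d/n}$ gives
\begin{align}
\E(X-\E X)^d\le(Cdn)^{d/2}\qquad(d\le R,\ d\text{ even}).\label{mom}
\end{align}
On $|z|=\sqrt{R/n}$, it bounds the coefficient of any degree $d$ by $e^{R+1}(n/R)^{d/2}$.
Taylor's formula with remainder of order $R$ then gives, for real $\theta$,
\begin{align}
\E e^{\ii\theta X}=e^{P(\ii\theta)}+O(e^{-R})\qquad(|\theta|\le n^{-1/2+5\eps/4}).\label{major}
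\end{align}

\subsection{Analysis using differences}\label{sec-diff}
Next, we bound the characteristic function on the rest of the torus.
Let $J^*$ be the set of $j\in J$ of order greater than $n^{0.6}$.
By the divisor bound, $|J\setminus J^*|\le n^{0.6+o(1)}$.

\begin{prop}\label{decay}
Fix $0<\eps\le10^{-3}$. There is $\eta\in(0,\eps)$ with the following property.
Let the thresholds be $\eta$-admissible, let $\theta\in\mathbb R^b$ satisfy $n^{-1/2+\eps}\le\|\theta\|_\infty\le\pi$, and let $\Psi$ be a function of $(Z_j)_{j\in J\setminus J^*}$ with $|\Psi|\le1$. Then
\[\big|\E\big[\Psi e^{\ii\langle\theta,\bN\rangle}\big]\big|\le\exp(-n^\eta).\]
\end{prop}

The proof begins with repeated use of the Cauchy--Schwarz inequality, as in local limit theorems for subgraph counts \cite{Berk}.
Here the differences do not lower a degree.
They confine each summand to thin annuli and suppress its low Fourier frequencies.

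\begin{proof}
In this proof, $C$ and $c$ are positive constants that may depend on $\eps$ but not on $\eta$.
We write $A\lesssim A'$ for $A\le n^{C\eta}A'$, and we take $\eta$ sufficiently small in terms of $\eps$.
Put $h_\theta(z)=\sum_i\theta_i1\{|z|^2<\tau_i\}$ and
\begin{gather*}
\vartheta=\|\theta\|_\infty,\qquad K=\lceil1/\eps\rceil+1,\qquad L=\big\lceil\max\{n^\eps,\ n^{\eps/5-1}\vartheta^{-4}\}\big\rceil,\\
w=\sqrt{L/n},\qquad\mu=\vartheta^2w,\qquad\lambda=n\mu,\qquad D=2\lceil\lambda n^{\eps/20}\rceil .
\end{gather*}
Then $n^{-1/2+\eps/2}\le w\le n^{-\eps}$ and $n^{\eps/10}\le\lambda\le D\le n^{0.501}$.

\emph{Step 1: resampling without moving the frequencies of small order.}
Write $KL=n^\gamma$, so that $\gamma<1$.
For each prime power $p^a$ exactly dividing $n$, choose sets $T_s\subset\Z/p^s\Z$ of size $\lceil p^{s\gamma}\rceil$, for $0\le s\le a$, such that $T_{s+1}$ reduces into $T_s$.
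By the Chinese remainder theorem, the product of the sets $T_a$ contains a set $B\subset\Z/n\Z$ of size $KL$.
For each divisor $\ell\le n^{0.6}$ of $n$, this set meets at most $n^{o(1)}\ell^\gamma\le n^{o(1)}L^{0.6}$ residue classes modulo $\ell$.

Split $B$ into sets $B_1,\dots,B_K$ of size $L$.
The \emph{record} of $B_i$ is the list of the sums of its bits in all these residue classes, for all these divisors.
It has at most $\exp(L^{0.7})$ possible values.
The records and the bits outside $B$ determine $Z_j$ for every $j\in J\setminus J^*$.

Given its record, sample the bits of $B_i$ twice independently, and call the results $x^0$ and $x^1$.
Do this independently for each $i$, and put
\[
z_j=\frac1{\sqrt n}\sum_{k\in B}x^0_ke(jk/n),\qquad v_{ij}=\frac1{\sqrt n}\sum_{k\in B_i}(x_k^1-x_k^0)e(jk/n),
\]
\[
u_j(z)=\sum_{\omega\in\{0,1\}^K}(-1)^{|\omega|}h_\theta\Big(z+z_j+\sum_i\omega_iv_{ij}\Big).
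\]
Condition on the records and on the bits outside $B$, and apply the Cauchy--Schwarz inequality once for each $B_i$.
This gives
\begin{align}
\big|\E\big[\Psi e^{\ii\langle\theta,\bN\rangle}\big]\big|^{2^K}\le\E\prod_{j\in J^*}e^{\ii u_j(Z_j^B)}.\label{CS}
\end{align}

We claim that, except with probability $\exp(-cn^{2\eta})$,
\begin{align}
\max_{i,j}\{|z_j|,|v_{ij}|\}\le wn^\eta,\qquad\#\{j\in J^*:|v_{ij}|\ge w\text{ for all }i\}\gtrsim n.\label{good}
\end{align}
The first statement follows from Hoeffding's inequality, because $x^0$ and $x^1$ are each uniform.
For the second, put $J_0=J^*$ and $J_i=\{j\in J_{i-1}:|v_{ij}|\ge w\}$.
Condition on the first $i-1$ blocks, and suppose that $|J_{i-1}|\gtrsim n$.
The sum $\sum_{j\in J_{i-1}}|v_{ij}|^2$ is a nonnegative quadratic form in $x^1-x^0$.
Its trace is $w^2|J_{i-1}|\gtrsim L$, and its operator norm is at most $1$ by Parseval's theorem.
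If $x^0$ and $x^1$ were independent, the Hanson--Wright inequality \cite{RV} would make it at least $\frac32w^2|J_{i-1}|$, except with probability $\rho=\exp(-L^{0.8})$.
Under our coupling, a record of probability $p$ contributes at most $\min(p,\rho/p)\le\sqrt\rho$ to the exceptional probability.
The total is at most $\exp(L^{0.7})\sqrt\rho$.
Outside this event, the first statement gives $|J_i|\ge\frac12n^{-2\eta}|J_{i-1}|$.
This proves the claim.

Fix $x^0,x^1$ satisfying (\ref{good}). The bits outside $B$ remain independent and uniform.
Put $\delta=\exp(-n^{2\eta})$ and $y_j=e^{\ii u_j}-1$.
From now on, $j$ ranges over $J^*$, and inside an expectation a function with index $j$ is evaluated at $Z_j^B+\delta G_j$.
We will prove
\begin{align}
\Big|\E\prod_j(1+y_j)\Big|\le\exp(-n^{\eps/20}).\label{goal}
\end{align}
By (\ref{noise}), whose hypotheses are checked in Step 3, adding the noise changes this expectation by at most $n^2\sqrt\delta$.
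So (\ref{CS}), (\ref{good}) and (\ref{goal}) imply the proposition.

\emph{Step 2: the functions $u_j$.}
We have $|y_j|\le|u_j|\lesssim\vartheta$.
Both functions are supported in $b$ annuli centered at $-z_j$, each of width $\lesssim w$.
Thus $\|y_j\|_{L^2}^2\lesssim\mu$. Moreover,
\begin{align}
|\hat u_j(\xi)|\lesssim\vartheta(1+|\xi|)^{-3/2}\min(1,w|\xi|)^K,\qquad
|\hat y_j(\xi)-\ii\hat u_j(\xi)|\lesssim\mu(1+|\xi|)^{-1/2}.\label{hats}
\end{align}
The first bound follows from $\hat u_j=e^{2\ii\re(\bar\xi z_j)}\hat h_\theta\prod_i(1-e^{2\ii\re(\bar\xi v_{ij})})$ and the decay of the Fourier transform of a disc.
For the second, note that $|y_j-\ii u_j|\lesssim\vartheta^2$.
On almost every circle centered at $-z_j$, this function is piecewise constant with at most $C$ pieces.
Van der Corput's lemma bounds the integral of $e^{\ii s\cos t}$ over any arc by $Cs^{-1/2}$.
Integrating in polar coordinates gives the bound.

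We also need the lower bound
\begin{align}
-\sum_j\re\E y_j=\sum_j\E(1-\cos u_j)\gtrsim\lambda.\label{lower}
\end{align}
Let $\tau$ be a threshold whose coefficient in $h_\theta$ is $\pm\vartheta$, and let $j\in J_K$.
There is an arc of unit complex numbers $\zeta$, of length at least $c$, on which $|\re(\bar\zeta v_{ij})|\ge cw$ for all $i$.
Among the $2^K$ points $z+z_j+\sum_i\omega_iv_{ij}$, let $z^*$ have the smallest component in the direction $\zeta$.
Its index $\omega$ depends neither on $z$ nor on the choice of $\zeta$ in the arc.
Suppose that $z^*=s\zeta$ with $\sqrt\tau-cw\le s<\sqrt\tau$.
Then $z^*$ is the only one of these points in the open disc of radius $\sqrt\tau$.
The other threshold circles are at distance $\gtrsim1$, so $u_j(z)=\pm\vartheta$.

These $z$ form an annular sector, which is a difference of two convex sets.
The covariance matrix of $Z_j^B$ is $\frac12I+o(1)$, and the corresponding Gaussian measure of the sector is $\gtrsim w$.
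The Berry--Esseen theorem for convex sets \cite[Corollary 17.2]{BR} has error $O(n^{-1/2})$ here, which is negligible because $w\ge n^{-1/2+\eps/2}$.
Thus $\E(1-\cos u_j)\gtrsim\vartheta^2w$, and (\ref{lower}) follows.

\emph{Step 3: separating low and high frequencies.}
Define
\[
\|g\|_*=\begin{cases}\sup|\hat g(\xi)|&(\vartheta\ge n^{-1/4+\eps})\\ \sup|\hat g(\xi)|(1+|\xi|)^{-K}&(\vartheta<n^{-1/4+\eps}).\end{cases}
\]
Then
\begin{align}
\Big|\E\prod_{j\in S}g_j\Big|\le\prod_{j\in S}C\|g_j\|_*\qquad(S\subset J^*,\ |S|\le D).\label{star}
\end{align}
In the first case $L=\lceil n^\eps\rceil$, and (\ref{star}) follows from (\ref{fourier}) and Proposition \ref{smooth}(a) with exponent $1/20$.
In the second case, we use Proposition \ref{smooth}(b) with $\lambda^2\ge D$ in place of $R$ and $\delta/\sqrt2$ in place of $\delta$.
Its hypotheses hold, because either $L\le2n^\eps$ and $\lambda\le2n^{5\eps/2}$, or $L\le2n^{1-19\eps/5}$ and $\lambda\le2n^{\eps/10}$.
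The weight $\prod_j(1+|\xi_j|)^K$ costs $C^{|S|}$ against $e^{-|\xi|^2/8}$.
Against $\mathcal E$, the unused half of the Gaussian factor bounds the weight by $(C\delta^{-K})^{|S|}$, which is less than $\exp(n/\lambda^{18})$.

Write $y_j=y_j^\lo+y_j^\hi$, where $\hat y_j^\lo(\xi)=(\hat y_j-\ii\hat u_j)(\xi)\exp(-n^{-2\eps}|\xi|^2)$.
By (\ref{hats}), $\|u_j\|_*\lesssim\vartheta w^{3/2}\le2\mu n^{-3\eps/4}$ in the first case, and $\|u_j\|_*\lesssim\vartheta w^K\le\mu n^{-1/2}$ in the second.
Hence (\ref{hats}) gives
\begin{align}
\|y_j^\hi\|_*\lesssim\mu n^{-\eps/2},\qquad\|y_j^\lo\|_*\lesssim\mu,\qquad\|y_j^\lo\|_{C^2}\lesssim\mu n^{4\eps}.\label{hilo}
\end{align}
Put $a_j=\E y_j^\lo$ and $\Pi=\prod_j(1+a_j)$.
By (\ref{star}), $|a_j|\lesssim\mu$ and $|a_j-\E y_j|\lesssim\mu n^{-\eps/2}$.
Then (\ref{lower}) gives
\begin{align}
e^{-D}\le|\Pi|\le\exp(-\lambda n^{-C\eta}).\label{Pi}
\end{align}
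We have $\prod_j(1+y_j)=\Pi\prod_j(1+t_j)$, where
\[
t_j=t_j^\lo+t_j^\hi,\qquad t_j^\lo=\frac{y_j^\lo-a_j}{1+a_j},\qquad t_j^\hi=\frac{y_j^\hi}{1+a_j}.
\]
So (\ref{goal}) will follow from
\begin{align}
\Big|\E\prod_j(1+t_j)\Big|\le1+\exp(\lambda n^{-\eps/50}).\label{goal2}
\end{align}

\emph{Step 4: truncation.}
Let $\mathcal S_d$ denote the elementary symmetric polynomial of degree $d$.
We use an inequality of the kind found in \cite{GY}.
For any complex vector $t$ and $l\ge1$, put $\Gamma_l(t)=(|\sum_jt_j|+\sqrt l\,\|t\|_2)/l$.
Because $|1+z|\le\exp(\re z+|z|^2/2)$, Cauchy's estimate for $\prod_j(1+zt_j)$ on $|z|=1/\Gamma_l(t)$ gives
\begin{align}
|\mathcal S_d(t)|\le e^{3l/2}\,\Gamma_l(t)^d\qquad(d\ge0).\label{sym}
\end{align}
Considering the cases $\Gamma_D\le\frac12$ and $\Gamma_D>\frac12$ separately, we deduce
\begin{align}
\Big|\prod_j(1+t_j)-\sum_{d<D}\mathcal S_d(t)\Big|\le\Big(\Big|\prod_j(1+t_j)\Big|+2De^{3D/2}\Big)(2\Gamma_D(t))^D.\label{trunc}
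\end{align}

Let $\zeta_j=\re y_j$ for all $j$, or $\zeta_j=\im y_j$ for all $j$.
Then $\|\zeta_j^l\|_*\lesssim2^l\mu$ uniformly in $l\ge1$.
This follows from (\ref{hilo}) for $l=1$, and from $|y_j|\le2$ and $\|y_j\|^2_{L^2}\lesssim\mu$ for $l\ge2$.
We expand the $D$-th power and use (\ref{star}).
For every $s>0$,
\[
\E\Big(\sum_j\zeta_j\Big)^D\le D!\,s^{-D}\exp(n^{C\eta}\lambda e^{2s}).
\]
With $s=\sqrt{\log n}$, this shows that $\sum_jy_j$ has $L^D$ norm $o(D)$.
Now $\sum_j|y_j|^2=-2\re\sum_jy_j$, and $|t_j-y_j|=|a_j|/|1+a_j|\lesssim\mu$.
Hence $\Gamma_D(t)$ has $L^D$ norm $o(1)$.
Also, $|\prod_j(1+t_j)|=|\Pi|^{-1}\le e^D$.
Thus the right-hand side of (\ref{trunc}) has expectation at most $1$.

\emph{Step 5: the remaining terms.}
For $1\le d<D$,
\[
\mathcal S_d(t)=\sum_{s=0}^d\ \sum_{|S|=s}\ \prod_{j\in S}t_j^\hi\ \cdot\ \mathcal S_{d-s}\big((t_j^\lo)_{j\notin S}\big).
\]
For $s\ge d/20$, we expand completely and use (\ref{star}) and (\ref{hilo}).
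The expectations of these terms have total modulus at most $\binom nd(n^{C\eta}\mu)^dn^{-\eps d/40}$.

For $s<d/20$, we use $|t_j^\hi|\le3$ and the concentration of the centered sum $T=\sum_{j\notin S}t_j^\lo$.
Let $A=\max_j\|t_j^\lo\|_{C^2}\lesssim\mu n^{4\eps}$.
Flipping $x_k$ moves $Z_j^B$ by $\pm2n^{-1/2}e(jk/n)$.
By Parseval's theorem, the squares of the first-order changes of $T$ sum over $k$ to at most $CnA^2$.
Each second-order remainder is at most $CA$.
The squared gradient with respect to the $G_j$ is also at most $CnA^2$.
The logarithmic Sobolev inequality for independent signs and Gaussians \cite[Chapter 5]{Ledoux} therefore gives $\|T\|_{L^l}\le CA\sqrt{ln}$ for $l\ge1$.
By (\ref{sym}) with $l=d-s$, and because $d\le n^{0.501}$,
\[
\E\big|\mathcal S_{d-s}\big((t_j^\lo)_{j\notin S}\big)\big|\le\big(CA\sqrt{n/d}\big)^{d-s}\le(\lambda n^{-1/5}/d)^{d-s}.
\]
The terms with a given $s<d/20$ thus contribute at most
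\[(3n)^s(\lambda n^{-1/5}/d)^{d-s}\le(\lambda/d)^dn^{2s-(d-s)/5}\le(\lambda n^{-0.09}/d)^d.\]
Altogether, $|\E\mathcal S_d(t)|\le(\lambda n^{-\eps/50})^d/d!$.
Summing over $d$ proves (\ref{goal2}).
\end{proof}

\section{Derivation of the reference distribution}
We keep $\eps$, $R$, $E$ and $Z_j'$ from Section \ref{sec-cum}, take $\eta$ from Proposition \ref{decay}, and put $\theta_*=n^{-1/2+\eps}$.
We prove the upper bounds with $C\eps$ in place of $\eps$.
This suffices, because $C$ is absolute.

\subsection{One threshold}
We prove parts (i) and (ii) of Theorem \ref{main}.
Write $N=N(\tau)$, and let $X$ be the same count formed from the $Z_j'$.
By (\ref{noise}), all the terms with $j\notin E$ agree, except with probability $e^{-R/3}$.
For $j\in E$, the Berry--Esseen theorem shows that the terms differ with probability $O(R^7n^{-1/2})$.
Hence $\E|N-X|\le n^{-1/2+C\eps}$.

By (\ref{mom}), we have $|X-\E X|\le n^{1/2+\eps}$ and $|N-X|\le R^6$, except with a probability smaller than any power of $1/n$.
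It follows that $V[N]-V[X]=O(n^{C\eps})$.
Then (\ref{cum123}) proves (ii).

For $|\theta|\le\theta_*$, we have $|\E e^{\ii\theta N}-\E e^{\ii\theta X}|\le n^{-1+C\eps}$.
By (\ref{cum123}), (\ref{tailcum}) and (\ref{major}),
\[
\E e^{\ii\theta N}=e^{\ii\theta m(1-q)-m\sigma^2\theta^2/2}\Big\{1+\ii\beta\theta+\frac{m\kappa}{6}(\ii\theta)^3\Big\}+O(n^{-1+C\eps}).
\]
For $\theta_*\le|\theta|\le\pi$, Proposition \ref{decay} bounds the left-hand side by $\exp(-n^\eta)$.
The main term is negligible for $|\theta|\ge\theta_*$, and its inverse Fourier transform on $\mathbb R$ is $p_n$.
Thus Fourier inversion gives
\[\PP\{N=l\}=p_n(l)+O(n^{-3/2+C\eps}).\]
We sum this over $|l-m(1-q)|\le2n^{1/2+\eps}$.
Outside that range, both $\PP\{N=l\}$ and $|p_n(l)|$ have negligible sums.
This proves (i).

\subsection{Many thresholds and small p-values}
Take $c>0$ much smaller than $\eta$, and let the thresholds be $c$-admissible.
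Let $Y$ be a standard exponential variable, and put $I=(1\{Y<\tau_i\})_{1\le i\le b}$.
Let $\mathbf p$ and $\Sigma_0$ be the mean and covariance matrix of $I$.
Put
\[
\mathbf a=\operatorname{Cov}(I,Y),\qquad\Sigma=\Sigma_0-\mathbf a\mathbf a^{T},\qquad v=1-\mathbf a^T\Sigma_0^{-1}\mathbf a=\E\big[V[Y\mid I]\big].
\]
The last bin alone gives $v\ge n^{-c}$.
The two bins adjacent to the largest jump of $h_\theta$ give $\theta^T\Sigma_0\theta\ge\frac12n^{-c}\|\theta\|_\infty^2$.
Because $\Sigma\ge v\Sigma_0$, all eigenvalues of $\Sigma$ are between $n^{-Cc}$ and $n^{Cc}$.
Let $g$ be the normal density with mean $m\mathbf p$ and covariance $m\Sigma$, and put
\[\mathcal B=\{\mathbf l\in\Z^b:\|\mathbf l-m\mathbf p\|_\infty\le n^{1/2+2c}\}.\]
On $\mathcal B$, we have $g\ge\exp(-n^{Cc})$.

\emph{The frequencies outside $E$.}
Let $\bM$ be the vector of counts over $J\setminus E$.
By (\ref{noise}), it agrees with the version formed from the $Z'_j$, except with probability $e^{-R/3}$.
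So (\ref{cum12}) and (\ref{mom}) give
\begin{align}
\PP\{\bM\notin\mathcal B\}\le\exp(-n^{3c}).\label{out}
\end{align}
Let $P(z)$, $z\in\mathbb C^b$, be the cumulant polynomial of degree $R$ of that version.
We apply Proposition \ref{cum} to $h_\theta/\|\theta\|_1$.
By polarization, a bound for a real homogeneous polynomial of degree $d$ extends to complex arguments with a factor $C^d$.
Hence
\[
P(z)=m\langle\mathbf p,z\rangle+\tfrac m2z^T\Sigma z+O(n^{-1/2+C\eps})\qquad(\|z\|_\infty\le2\theta_*).
\]
By (\ref{major}) and Proposition \ref{decay}, with $\Psi=e^{\ii\langle\theta,\bM-\bN\rangle}$,
\[
\PP\{\bM=\mathbf l\}=(2\pi)^{-b}\int_{\|\theta\|_\infty\le\theta_*}e^{P(\ii\theta)-\ii\langle\mathbf l,\theta\rangle}d\theta+O(e^{-n^\eta}).
\]
For $\mathbf l\in\mathcal B$, put $s=(m\Sigma)^{-1}(\mathbf l-m\mathbf p)$, so that $|s|\le n^{-1/2+Cc}$.
We move the contour from $\ii\theta$ to $s+\ii\theta$, one coordinate at a time.
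On the connecting faces $\|\theta\|_\infty=\theta_*$, so the integrand is at most $\exp(n^{Cc}-n^{2\eps-Cc})$ in modulus.
On the new contour it equals
$\exp(-\frac m2s^T\Sigma s-\frac m2\theta^T\Sigma\theta)(1+O(n^{-1/2+C\eps}))$.
The additive errors are negligible compared with $g(\mathbf l)$. Therefore
\begin{align}
\PP\{\bM=\mathbf l\}=g(\mathbf l)\big(1+O(n^{-1/2+C\eps})\big)\qquad(\mathbf l\in\mathcal B).\label{M}
\end{align}

For $b=1$, we sum (\ref{M}) over the two tails and use (\ref{out}).
We have $|\bN-\bM|\le R^6$.
A shift of this size changes a normal tail at $y\le n^c$ standard deviations by a factor $1+O(n^{-1/2+C\eps})$.
This proves Theorem \ref{main}(iii).

\emph{Restoring the frequencies in $E$.}
Let $\bM_i$ agree with $\bN$ in the first $i$ coordinates and with $\bM$ in the others.
By Proposition \ref{decay}, its characteristic function is at most $e^{-n^\eta}$ in modulus when $\theta_*\le\|\theta\|_\infty\le\pi$.
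Let $f:\Z^b\to[0,1]$ be supported in $[0,m]^b$.
Obtain $f_i$ by multiplying the Fourier transform of $f$ by $\psi(\theta_i/\theta_*)$, where $\psi$ is a fixed smooth function of compact support that equals $1$ on $[-1,1]$.
Then $f_i$ is $C\theta_*$-Lipschitz in coordinate $i$.
Replacing $f$ by $f_i$ changes the expectations at $\bM_{i-1}$ and $\bM_i$ by $O(n^be^{-n^\eta})$.
Summing over $i$ gives
\begin{align}
d_{\rm TV}(\bN,\bM)\le CbR^6\theta_*.\label{NM}
\end{align}

\emph{The simplex model.}
The vector $(Y_j)$ has the law of $m$ independent standard exponential variables conditioned to have sum $m$.
Hence
\begin{align}
\PP\{\bN^{\rm s}=\mathbf l\}=\pi(\mathbf l)\,\rho_{\mathbf l}(m)/\rho(m).\label{bayes}
\end{align}
Here $\pi$ is the unconditioned law of the counts, $\rho$ is the density of the sum, and $\rho_{\mathbf l}$ is its density given the counts.
By Stirling's formula, $\rho(m)=(2\pi m)^{-1/2}(1+O(1/m))$ and $\pi=g_0(1+O(n^{-1/2+Cc}))$ on $\mathcal B$.
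Here $g_0$ is the normal density with mean $m\mathbf p$ and covariance $m\Sigma_0$.

Given $\mathbf l\in\mathcal B$, the sum has the law of a sum of independent terms with bounded third absolute central moments.
Its mean is $m+\Delta$, where $\Delta=\mathbf a^T\Sigma_0^{-1}(\mathbf l-m\mathbf p)$, and its variance is $mv(1+O(n^{-1/2+Cc}))$.
At least $n^{1-2c}$ terms lie in the last bin and are shifted exponentials.
So its characteristic function is at most $(1+t^2)^{-n^{1-2c}/2}$ in modulus.
We use this bound for $|t|>n^{-1/2+2c}$ and Taylor's formula for smaller $t$. Fourier inversion gives
\[
\rho_{\mathbf l}(m)=(2\pi mv)^{-1/2}\big\{e^{-\Delta^2/(2mv)}+O(n^{-1/2+Cc})\big\}.
\]
The formulas for the inverse and determinant of a rank-one perturbation give $g=g_0v^{-1/2}e^{-\Delta^2/(2mv)}$.
Thus
\[\sum_{\mathbf l\in\mathcal B}\big|\PP\{\bN^{\rm s}=\mathbf l\}-g(\mathbf l)\big|\le n^{-1/2+Cc}.\]
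Together with (\ref{out}), (\ref{M}) and (\ref{NM}), this proves the upper bound in Theorem \ref{hist}.

\emph{The lower bound.}
For $b=1$ and $\tau=\log20$,
\[
\E[\bN^{\rm s}]=m\big\{1-(1-\tau/m)^{m-1}\big\}=m(1-q)+\tfrac12\tau(\tau-2)q+o(1).
\]
The constant $\frac12\tau(\tau-2)q\approx0.0746$ differs from $\beta\approx0.0038$.
Both counts lie within $n^{1/2+\eps/2}$ of $m(1-q)$, except with a probability smaller than any power of $1/n$.
For $\bN$ this follows from (\ref{mom}), and for $\bN^{\rm s}$ it follows from (\ref{bayes}), $\rho_{\mathbf l}\le C$ and Hoeffding's inequality.
A total variation distance below $n^{-1/2-\eps}$ would then force the means to differ by $o(1)$.
This contradicts Theorem \ref{main}(ii), and the proof of Theorem \ref{hist} is complete.

\section{Conclusion}
For independent fair bits and all large lengths, we have derived the distribution of the DFTT statistic down to its individual point probabilities.
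We have also shown that Iwasaki's simplex model is correct in total variation for admissible histograms, with the best possible exponent.
These results justify using the variance $(0.95)(0.05)n/3.7903\ldots$ in the test.
When many sequences are tested together, (\ref{pn}) gives the expected proportions of p-values with error $O(n^{-1+\eps})$.
Our estimates are asymptotic.
We have not computed their constants, so they do not give a numerical error bound at a particular length such as $n=10^6$.

\appendix
\section{Proof of Proposition \ref{smooth}}
We reduce the proposition to a statement about a lattice of polynomials.
The use of recurrences together with Dobrowolski's theorem goes back to Konyagin \cite{Kon}.
The splitting of a characteristic function into blocks is in the spirit of Hal\'asz \cite{Hal}.
In this appendix $q$ denotes a positive integer, $\phi$ is Euler's function, and $\|t\|=\dist(t,\Z)$.
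We use the following results.
\begin{itemize}
\item \emph{Reverse Minkowski theorem} \cite{RS}. If every sublattice of a Euclidean lattice of rank $\ell$ has covolume at least $1$, then $\sum_v\exp(-\pi t^2|v|^2)\le3/2$ for $t=10(\log\ell+2)$.
\item \emph{Submodularity} \cite{Gray}. Sublattices satisfy $\covol(L\cap L')\covol(L+L')\le\covol(L)\covol(L')$.
\item \emph{Dobrowolski's theorem} \cite{Dob}. An irreducible integer polynomial of degree $d\ge1$ that is, up to sign, neither $z$ nor cyclotomic has Mahler measure $M$ with $\log M\ge1/(C\log^3(3d))$.
\item \emph{Hilbert's inequality} \cite{MV}. If $\Omega\subset\mathbb R/\Z$ is $\Delta$-separated, then
\[\sum_{k=0}^{\ell-1}\Big|\sum_{\alpha\in\Omega}c_\alpha e(\alpha k)\Big|^2\ge(\ell-\Delta^{-1})\sum_{\alpha\in\Omega}|c_\alpha|^2.\]
\end{itemize}

Let $\Omega=-\Omega\subset\mathbb R/\Z$ have $2r\ge2$ elements, and let $H\ge1$.
Write $(Fc)_k=\sum_{\alpha\in\Omega}c_\alpha e(\alpha k)$ for $0\le k<\ell$, and put
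\[
Q_\ell(v)=\min_c\big\{\|v-Fc\|_2^2+H^{-2}\|c\|_2^2\big\}\qquad(v\in\mathbb R^\ell).
\]
This is the quadratic form with matrix $(I+H^2FF^*)^{-1}$.

\begin{lem}\label{lattice}
There is an absolute constant $C_0$ with the following property.
Let $\ell_0\ge3$ and $D$ be integers with $r\log_2(1+2H^2\ell_0)\le D\le\ell_0/(C_0\log^3\ell_0)$.
Suppose that $\Omega$ is $(C_0/\ell_0)$-separated, and that
\begin{align}
\prod_{a\in(\Z/q\Z)^\times}\min\{1,\ \ell_0\dist(a/q,\Omega)\}\ge\big(C_0\sqrt{D/\ell_0}\big)^{\phi(q)}\qquad\text{whenever }\phi(q)\le D.\label{nonres}
\end{align}
Then there is $\ell$ with $|\ell-\ell_0|\le D$ such that
\[\sum_{v\in\Z^\ell\setminus\{0\}}e^{-sQ_\ell(v)}\le e^{-s/8}\qquad(s\ge C_0\log^2\ell_0).\]
\end{lem}

\begin{proof}
\emph{Step 1: an extremal sublattice.}
Let $\Lambda_\ell$ be the lattice of integer polynomials of degree less than $\ell$, with squared norm
\[\|a\|_2^2+H^2\sum_{\alpha\in\Omega}|a(e(\alpha))|^2.\]
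Its dual is $(\Z^\ell,Q_\ell)$.
For a sublattice $L$, put $\mathcal F(L)=\log_2\covol(L)-\operatorname{rank}L$.
By submodularity, a sum of minimizers of $\mathcal F$ is a minimizer.
So there is a largest minimizer $L_\ell\subset\Lambda_\ell$, and it is primitive.

Inclusion and multiplication by $z$ are isometries from $\Lambda_\ell$ into $\Lambda_{\ell+1}$.
If $L$ is $L_\ell$ or $zL_\ell$, then $\mathcal F(L)\le\mathcal F(L\cap L_{\ell+1})$.
Submodularity gives $\mathcal F(L+L_{\ell+1})\le\mathcal F(L_{\ell+1})$.
Thus
\[L_\ell+zL_\ell\subset L_{\ell+1}.\]
For $\ell\le2\ell_0$, Hadamard's inequality gives $\covol(\Lambda_\ell)\le(1+H^2\ell)^r\le2^D$.
Every sublattice has covolume at least $1$.
Because $\mathcal F(L_\ell)\le\mathcal F(\Lambda_\ell)$, the lattice $L_\ell$ has corank at most $D$ and covolume at most $2^D$.

A nonzero finite-dimensional space $U$ of polynomials has $\dim(U+zU)\ge\dim U+1$.
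If equality holds and $\dim U=k$, then $U=g\cdot\mathbb Q[z]_{<k}$ for some polynomial $g$.
This is clear for $k=1$.
For $k\ge2$, the space $U'=\{a\in U:za\in U\}$ has dimension $k-1$ and satisfies $U'+zU'=U$, so the claim follows by induction.

The corank of $L_\ell$ is therefore nonincreasing for $\ell_0\le\ell\le\ell_0+D+1$, and two consecutive values are equal.
At that point $L_\ell=z^ag\Lambda_k$, where $k\ge\ell_0-D$, and $g$ is a primitive integer polynomial of degree $d\le D$ with $g(0)\ne0$.
We replace $\ell$ by $k+d$.
Then $|\ell-\ell_0|\le D$, and $g\Lambda_k$ minimizes $\mathcal F$ in $\Lambda_\ell$.

\emph{Step 2: $g$ is a product of cyclotomic polynomials.}
For monic real $a$, we have $\|ag\|_2\ge M(ag)\ge M(g)$.
Gram--Schmidt orthogonalization then gives $M(g)^k\le\covol(g\Lambda_k)\le2^D$.
So $\log M(g)\le2D/\ell_0$.
If $C_0$ is large, Dobrowolski's theorem shows that $\pm g$ is a product of cyclotomic polynomials.

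\emph{Step 3: a polynomial vanishing on $\Omega$.}
We construct a real polynomial $A$ of degree at most $\ell/2$ such that
\begin{align}
A(e(\alpha))=0\quad(\alpha\in\Omega),\qquad c_1\min\{1,\ell_0\dist(t,\Omega)\}\le|A(e(t))|\le3,\label{A}
\end{align}
where $c_1>0$ is absolute and does not depend on $C_0$.
Put $h=\lfloor\ell/4\rfloor$ and $\Theta(t)=(h^{-1}\sum_{0\le j<h}e(jt))^2$. Then $|\Theta|\le1$ and
\[
|1-\Theta(t)|\ge C^{-1}\min(1,h\|t\|),\qquad|\Theta(t)|+h^{-1}|\Theta'(t)|\le C(h\|t\|)^{-2}.
\]
The first inequality follows from $\Theta'(0)=2\pi\ii(h-1)$ and $|\Theta''|\le Ch^2$ when $h\|t\|$ is small. Otherwise $|\Theta(t)|$ is bounded away from $1$.

By separation, the matrix $(\Theta(\alpha-\alpha'))$ is $I+O(C_0^{-2})$ as an operator in the maximum norm.
So there are $\gamma_\alpha=1+O(C_0^{-2})$ such that $A(e(t))=1-\sum_\alpha\gamma_\alpha\Theta(t-\alpha)$ vanishes on $\Omega$.
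By symmetry, $A$ has real coefficients.
If $\alpha$ is a point of $\Omega$ nearest to $t$, subtracting $A(e(\alpha))=0$ gives
\[
A(e(t))=\gamma_\alpha(1-\Theta(t-\alpha))+O\big(C_0^{-2}\min(1,h\|t-\alpha\|)\big).
\]
This proves (\ref{A}).

\emph{Step 4: $g$ is constant.}
Suppose that $d\ge1$.
Let $L^\perp\subset\Z^\ell$ be the annihilator of $g\Lambda_k$.
It has rank $d$, and by duality and minimality,
\begin{align}
\covol_{Q_\ell}(L^\perp)=\covol(g\Lambda_k)/\covol(\Lambda_\ell)\le2^{-d}.\label{small}
\end{align}
Its elements are the initial segments of the integer sequences $v$ with $g(T)v=0$, where $T$ is the shift.
Restriction to any $d$ consecutive coordinates embeds $L^\perp$ in $\Z^d$, so the corresponding Gram determinant is at least $1$.
The first $\lfloor\ell/2\rfloor$ coordinates contain at least $\ell_0/(4D)$ disjoint windows of this length.
By Minkowski's determinant inequality, $L^\perp$ has covolume at least $(\ell_0/(4D))^{d/2}$ for the Euclidean norm on those coordinates.

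On the same coordinates, $A(T)v$ has norm at most $3Q_\ell(v)^{1/2}$, because $A(T)$ annihilates every $Fc$.
The operator $A(T)$ preserves the real span of $L^\perp$.
Its determinant there is the product of $A(\omega)$ over the roots $\omega$ of $g$, with multiplicity.
By Step 2, (\ref{nonres}) and (\ref{A}), this has modulus at least $(c_1C_0\sqrt{D/\ell_0})^d$.
Hence
\[\covol_{Q_\ell}(L^\perp)\ge(c_1C_0/6)^d,\]
which contradicts (\ref{small}) if $C_0$ is large.

\emph{Step 5: the Gaussian sum.}
We now know that $\Lambda_\ell$ itself minimizes $\mathcal F$.
By duality, every sublattice of $(\Z^\ell,4Q_\ell)$ has covolume at least $1$.
In particular, $Q_\ell(v)\ge1/4$ for $v\ne0$.
The reverse Minkowski theorem gives $\sum_{v\ne0}e^{-sQ_\ell(v)/2}\le1/2$ in the stated range of $s$.
These two bounds imply the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{smooth}]
We may assume that $\delta$ has its smallest allowed value. Put $H=1/\delta$.
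Let $u$ be a uniformly random unit modulo $n$.
If $t\not\equiv0\pmod n$, then $ut/n$ is uniform on the reduced fractions with some denominator $n'\ge2$ dividing $n$.
Thus
\begin{align}
\PP\{\|ut/n\|<\Delta\}\le2\Delta n'/\phi(n')\le C\Delta\log\log n.\label{dil}
\end{align}
We first choose $u$ and $S'\subset S$ so that Lemma \ref{lattice} applies to $\Omega=\{\pm uj/n:j\in S'\}$.

In case (b), take $S'=S$, $\ell_0=\lceil R^8\rceil$ and $D=\lceil10R^2\rceil$.
If $\phi(q)\le D$, then $q\le R^3$, so $qj\not\equiv0\pmod n$ for $j\in S$.
By (\ref{dil}), except with probability $O(R^{-1}\log\log n)$, the set $\Omega$ is $(C_0/\ell_0)$-separated and $\|quj/n\|\ge q/\ell_0$ for all these $q$ and $j$.
Then the left-hand side of (\ref{nonres}) equals $1$.

In case (a), take $\ell_0=\lceil n^{1-\eps/5}\rceil$ and $D=\lceil rn^{\eps/5}\rceil$.
By (\ref{dil}), some $u$ produces only $O(r^2\ell_0^{-1}\log\log n)$ pairs of points closer than $C_0/\ell_0$.
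Deleting at most $rn^{-\eps/2}$ frequencies, we obtain $S'$ with the required separation.
If $\phi(q)\le D$, then $q<rn^\eps$, so no fraction $a/q$ is in $\Omega$.
If $q$ divides $n$, it follows that $\dist(a/q,\Omega)\ge1/n$.
Otherwise, we use
\[\min\{1,\ell_0\dist(a/q,\Omega)\}\ge\frac{\ell_0}{2\pi n}\,|e(an/q)-1|\]
and the fact that $\prod_{a\in(\Z/q\Z)^\times}(e(an/q)-1)$ is a nonzero integer.
In either case, the left-hand side of (\ref{nonres}) is at least $(\ell_0/(2\pi n))^{\phi(q)}$.
This suffices, because $\sqrt{D/\ell_0}\le2n^{-3\eps/10}$.

Let $\ell$ be given by the lemma.
The blocks $\{u(i\ell+k):0\le k<\ell\}$, for $0\le i<\lfloor n/\ell\rfloor$, are disjoint.
Because $|B|+1=o(n/\ell)$, we can choose $p=\lceil n/(2\ell)\rceil$ of them that avoid $B$.
Let $W_i$ be the part of the product $W_B$ belonging to block $i$.
Then $W_B\le p^{-1}\sum_iW_i^p$ by the inequality of arithmetic and geometric means.

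Fix the coordinates of $\xi$ outside $S'$, and let $\xi'$ denote the others.
On block $i$, we have $f_\xi/\pi=Fc+v_0$.
Here $v_0\in\mathbb R^\ell$ is fixed, $c$ depends real-linearly on $\xi'$, and $\|c\|_2^2=2|\xi'|^2/(\pi^2n)$.
With $s=p\pi^2/4$,
\[
W_i^p\,e^{-\delta^2|\xi'|^2}\le\sum_{v\in\Z^\ell}\exp\big(-s\big\{\|v-v_0-Fc\|_2^2+H^{-2}\|c\|_2^2\big\}\big).
\]
Hilbert's inequality gives $s\|Fc\|_2^2\ge s\ell\|c\|_2^2/2\ge|\xi'|^2/8$.
Completing the square, the integral of the term $v$ over $\xi'$ is at most $(8\pi)^re^{-sQ_\ell(v-v_0)}$.

In case (b), $v_0=0$ and the term $v=0$ is at most $e^{-|\xi|^2/8}$.
The other terms have total integral at most $(8\pi)^re^{-s/8}\le e^{-n/R^9}$.
Averaging over $i$ proves (b).

In case (a), Poisson summation shows that $\sum_ve^{-sQ_\ell(v-v_0)}$ is largest at $v_0=0$, where it is at most $2$.
Each deleted frequency contributes a further factor $\int e^{-\delta^2|\xi_j|^2}d\xi_j=\pi\delta^{-2}$.
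The product of these factors is $\exp(O(rn^{-\eps/2+\eps/10}))\le2^r$.
This proves (a).
\end{proof}

\begin{thebibliography}{99}
\bibitem{NIST} A. Rukhin et al., \emph{A Statistical Test Suite for Random and Pseudorandom Number Generators for Cryptographic Applications}, NIST SP 800-22, Revision 1a, 2010.
\bibitem{KUH} S.-J. Kim, K. Umeno and A. Hasegawa, Corrections of the NIST statistical test suite for randomness, arXiv:nlin/0401040.
\bibitem{Hamano} K. Hamano, The distribution of the spectrum for the discrete Fourier transform test included in SP800-22, \emph{IEICE Trans. Fundamentals} E88-A (2005), 67--73.
\bibitem{Pareschi} F. Pareschi, R. Rovatti and G. Setti, On statistical tests for randomness included in the NIST SP800-22 test suite and based on the binomial distribution, \emph{IEEE Trans. Inf. Forensics Security} 7 (2012), 491--505.
\bibitem{Iwasaki} A. Iwasaki, Deriving the variance of the discrete Fourier transform test using Parseval's theorem, arXiv:1806.10357.
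\bibitem{OF} H. Okada and K. Fukushima, Revisiting the DFT test in the NIST SP 800-22 randomness test suite, \emph{Proc. ICISSP}, 2023.
\bibitem{FL} D. Freedman and D. Lane, The empirical distribution of Fourier coefficients, \emph{Ann. Statist.} 8 (1980), 1244--1251.
\bibitem{FS} G. Fa\"y and P. Soulier, The periodogram of an i.i.d. sequence, \emph{Stochastic Process. Appl.} 92 (2001), 315--343.
\bibitem{Fay} G. Fa\"y, Moment bounds for non-linear functionals of the periodogram, arXiv:0807.5096.
\bibitem{CN} N. A. Cook and H. H. Nguyen, Universality of the minimum modulus for random trigonometric polynomials, \emph{Discrete Analysis} (2021), arXiv:2101.07203.
\bibitem{RS} O. Regev and N. Stephens-Davidowitz, A reverse Minkowski theorem, \emph{Ann. of Math.} 199 (2024), 1--49.
\bibitem{SS} L. Saulis and V. A. Statulevi\v cius, \emph{Limit Theorems for Large Deviations}, Kluwer, 1991.
\bibitem{Berk} R. Berkowitz, A local limit theorem for cliques in $G(n,p)$, preprint, 2018.
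\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013), no. 82.
\bibitem{BR} R. N. Bhattacharya and R. Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}, Wiley, 1976.
\bibitem{GY} P. Gopalan and A. Yehudayoff, Concentration for limited independence via inequalities for the elementary symmetric polynomials, \emph{Theory of Computing} 16 (2020).
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.
\bibitem{Kon} S. V. Konyagin, Estimates for Gaussian sums and Waring's problem modulo a prime, \emph{Trudy Mat. Inst. Steklov.} 198 (1992), 111--124.
\bibitem{Hal} G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, \emph{Period. Math. Hungar.} 8 (1977), 197--211.
\bibitem{Gray} D. R. Grayson, Reduction theory using semistability, \emph{Comment. Math. Helv.} 59 (1984), 600--634.
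\bibitem{Dob} E. Dobrowolski, On a question of Lehmer and the number of irreducible factors of a polynomial, \emph{Acta Arith.} 34 (1979), 391--401.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, \emph{J. London Math. Soc.} (2) 8 (1974), 73--82.
\end{thebibliography}
\end{document}
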